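# Grid refinement and sweep order in the DAMAS algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The DAMAS algorithm estimates the powers of acoustic sources by sweeping repeatedly over a grid. We ask whether the number of sweeps needed for a given accuracy remains bounded when the grid is refined, the array and the data being fixed. We prove that when forward and backward sweeps alternate in the natural order, starting from the zero map, the backward sweep erases the forward sweep. For every array and all data, the power left outside the first node after a fixed number of round trips vanishes with the grid step. On a curve with $N$ nodes, order $N$ round trips are necessary and sufficient, unless one source at the start of the curve is already optimal. In contrast, one-way sweeps along an analytic curve converge uniformly in $N$ when all solutions of the gridless problem are finite sums of point sources. If non-zero initial maps are allowed, this condition is also necessary on closed curves with non-trivial holonomy, such as the full field of view of a half-wavelength linear array. Finally, a bit-reversal order gives uniform convergence for both versions, for all data and in any dimension. The uniform convergence results do not come with an explicit rate.

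## 1. Introduction

The DAMAS algorithm of Brooks and Humphreys [1] deconvolves a beamforming map by Gauss-Seidel iterations in which negative powers are set to zero. The nodes are usually visited in their natural order, either always in the same direction or, following an option described in [1], forward and then backward. Chardon, Picheral and Ollivier [2] identified DAMAS as coordinate descent for the Covariance Matrix Fitting problem. They proved convergence for a random order when the solution is unique, and found the cyclic order slower than the random one in their experiment. On a fixed grid, convergence of the cyclic order follows from the results of Luo and Tseng [3].

The grid, however, is chosen by the user, and the fitting problem has a well-defined limit when it is refined. Each sweep then becomes more expensive. *Are more sweeps also needed?* To our knowledge, this has not been studied for the deterministic versions of DAMAS.

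General results do not settle the question. The bounds for cyclic coordinate descent grow with the number of variables [4]. Sun and Ye [5] showed that the cyclic order can be much slower than the random one. Xiao, Xiao and Sun [6] extended this to forward-backward sweeps, and found the two deterministic orders equally slow in the worst case. These lower bounds concern a specially chosen family of matrices, without constraints. The influence of the order is also well known for the Kaczmarz method [7–10], which is a linear iteration.

We obtain three results.

- Forward-backward sweeps started from zero stall on fine grids, for *every* array and all non-trivial data. On a curve with $N$ nodes, the number of round trips is of order exactly $N$. On 2D and 3D grids it grows at least logarithmically, and at least like the number of nodes per side for some sources in small regions.
- One-way sweeps along an analytic curve need a bounded number of sweeps when the gridless solutions are sparse. The two orders then differ by a factor of order $N$ on the same problem, which is the largest possible factor. On closed curves, under a holonomy condition and allowing non-zero initial maps, sparsity is also necessary.
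- With a bit-reversal order, both versions need a bounded number of sweeps in any dimension.

Two classical ideas are used. Coordinate descent acts on the residual as the projection algorithm of Hildreth and Dykstra (see [11]). Moreover, projections on slowly turning hyperplanes tend to a parallel transport, which preserves the norm. This is a form of the Zeno effect [12], and its counterpart for convex sets is Moreau's sweeping process [13]. Inside a fine sweep, therefore, only the thresholding can reduce the residual appreciably. The proofs determine when it does so.

Section 2 sets out the model. Forward-backward sweeps are analyzed in section 3, one-way sweeps in section 4, and bit-reversal orders in section 5. The results are applied to a linear array in section 6, and section 7 concludes. Proofs are gathered in Appendix A.

## 2. Model and sweep orders

### 2.1. Model

An array of $M$ microphones observes a compact region $\Omega$. The steering vector $\mathbf d(u)\in\mathbf C^M$ is non-zero and continuous in $u\in\Omega$. We set

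$$\mathbf a(u)=\mathbf d(u)\mathbf d(u)^H/\|\mathbf d(u)\|_2^2 .$$

This matrix has unit trace, and unit norm for the Frobenius inner product $\langle\cdot,\cdot\rangle$. The normalization only rescales the unknown powers.

Let $\mathcal H$ be the real span of the $\mathbf a(u)$, and $\mathbf c$ the orthogonal projection of the measured covariance matrix on $\mathcal H$. We assume $\mathbf c\ne0$ and choose units so that $\|\mathbf c\|=1$.

For an ordered grid $u_1,\dots,u_N$, write $\mathbf a_j=\mathbf a(u_j)$. The DAMAS matrix is $A_{jl}=\langle\mathbf a_j,\mathbf a_l\rangle\in[0,1]$. A power map $\mathbf p\in\mathbf R_+^N$ has residual and optimality gap

$$\mathbf r(\mathbf p)=\mathbf c-\sum_jp_j\mathbf a_j,\qquad \Delta(\mathbf p)=\tfrac12\|\mathbf r(\mathbf p)\|^2-\tfrac12\min_{\mathbf q\ge0}\|\mathbf r(\mathbf q)\|^2 .$$

Taking traces gives

$$\|\mathbf p\|_1\le\sqrt M\,\Big\|\sum_jp_j\mathbf a_j\Big\|. \tag{1}$$

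The *gridless problem* is the minimization of $\|\mathbf c-\int\mathbf a\,d\mu\|$ over non-negative measures $\mu$ on $\Omega$. The matrices $\int\mathbf a\,d\mu$ form a closed convex cone $K\subset\mathcal H$.

### 2.2. The algorithms

A DAMAS update at node $j$ minimizes $\|\mathbf r\|$ with respect to $p_j\ge0$ [2]:

$$p_j\leftarrow\max\big(0,\;p_j+\langle\mathbf a_j,\mathbf r(\mathbf p)\rangle\big). \tag{2}$$

A *sweep* updates each node once. *Cyclic DAMAS* repeats the sweep $1,\dots,N$. *Round-trip DAMAS* alternates this sweep with the sweep $N,\dots,1$.

An initial map is *admissible* if its residual has norm at most 1, as is the case for the zero map. All iterates then satisfy $\|\mathbf r\|\le1$ and $\|\mathbf p\|_1\le2\sqrt M$.

**Definition 1.** Fix the array, the data, and a family of ordered grids. An algorithm *converges uniformly* if, for every $\varepsilon>0$, there is a number of sweeps after which $\Delta\le\varepsilon$ on every grid of the family and for every admissible initial map.

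The following bound, obtained by the usual argument for cyclic methods [4], serves as a reference.

**Proposition 1.** *After $k$ sweeps in arbitrary orders from an admissible map, $\Delta\le19N/k$.*

*Proof.* See Appendix A.1. □

*Remark 1.* For $t$ updates at uniformly random nodes, Theorem 1 of [14] bounds the expected gap by $\frac N{N+t}\big(\frac12\|\mathbf p^0-\mathbf p^\star\|_2^2+\Delta(\mathbf p^0)\big)$, where $\mathbf p^\star$ is a solution. As $A_{jl}\ge0$, we have $\|\mathbf p^\star\|_2\le1$. From the zero map, the expected gap after $kN$ random updates is thus at most $1/(k+1)$ on every grid.

## 3. Round-trip DAMAS

### 3.1. Cancellation of the two sweeps

**Theorem 1.** *Start round-trip DAMAS from the zero map, with any array and any data. Let $S_k$ be the total power at the nodes $2,\dots,N$ after $k$ round trips.*

*(a) If $\|\mathbf a_j-\mathbf a_{j-1}\|\le h$ for $2\le j\le N$, and $\Lambda=\sum_{j\ge2}\|\mathbf a_j-\mathbf a_{j-1}\|$, then*

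$$S_k\le k\,h\,e^{2\Lambda}.$$

*(b) If for each $j\ge2$ there is an $i<j$ with $\|\mathbf a_j-\mathbf a_i\|\le h$, then*

$$S_k\le2^{k+1}Mh .$$

*Proof.* See Appendix A.2. □

Case (a) covers curves, and case (b) covers lexicographic grids in any dimension. In the limit $h\to0$, every round trip returns a single source at the first node, wherever the actual sources are.

**Corollary 1.** *Let $\Omega=[0,1]^d$ and let $\mathbf a$ be Lipschitz. Let $\rho_0$ and $\rho_\star$ be the distances from $\mathbf c$ to $\mathbf R_+\mathbf a(0)$ and to $K$. Assume $\rho_0>\rho_\star$, and fix $0<\varepsilon<(\rho_0^2-\rho_\star^2)/2$. The number of round trips needed to reach $\Delta\le\varepsilon$ from the zero map is*

- *$\Theta(N)$ for $d=1$ and $u_j=j/N$;*
- *at least $\log_2n-O(1)$ on a uniform lexicographic grid with $n$ nodes per side.*

*Proof.* See Appendix A.2. □

*Remark 2.* The length $\Lambda$ grows with the number of beamwidths covered by the curve. The bound in (a) is therefore informative only for strongly oversampled grids.

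### 3.2. Small regions

The logarithmic bound can be far from the truth. Let $\Omega=[0,\ell]^d$, with nodes $\frac\ell n(i_1,\dots,i_d)$, $0\le i_s\le n$, in lexicographic order with $i_1$ varying fastest.

**Proposition 2.** *Let $\mathbf a$ be of class $C^2$ near $0$, and let $\mathbf c=\mathbf a(\ell\xi)$ be a single source, with $\xi\in(0,1)^d$. Assume that the numbers $g_s=\langle\partial_s\mathbf a(0),\sum_t\xi_t\partial_t\mathbf a(0)\rangle$ satisfy $g_1>\dots>g_d>0$. If $\ell$ is small enough then, for every $n$, the residual after $n$ round trips from the zero map has at least half the norm that it had after the first update.*

*Proof.* See Appendix A.3. □

Since the optimal residual tends to zero as $n\to\infty$, more than $n$ round trips are needed on fine grids. The condition holds for an open set of $\xi$ when, for instance, the $\partial_s\mathbf a(0)$ are non-zero and orthogonal.

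## 4. Cyclic DAMAS on a curve

In this section $\Omega=[0,1]$, $u_j=j/N$, and $\mathbf a$ is real analytic on $[0,1]$ with Lipschitz constant $L$. This includes a line or a circle of monopoles that avoids the microphones, and far-field scans in one angle.

### 4.1. Sparse solutions

We call the data *sparse* if every solution of the gridless problem has finite support. Interiors are taken in $\mathcal H$.

**Proposition 3.** *The data are sparse if and only if $\mathbf c\notin\operatorname{int}K$. In that case there is a $\mathbf w\in\mathcal H$ such that $\langle\mathbf w,\mathbf c\rangle\ge0$ and $f(x)=-\langle\mathbf w,\mathbf a(x)\rangle$ is non-negative with finitely many zeros.*

*Proof.* See Appendix A.4. □

The data are thus sparse whenever $\mathbf c$ cannot be fitted exactly. They are also sparse for at most $M-1$ noiseless point sources, if the steering vectors span $\mathbf C^M$. Indeed, a non-zero vector orthogonal to the steering vectors of the sources gives a hyperplane supporting $K$ at $\mathbf c$.

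**Theorem 2.** *On an analytic curve, cyclic DAMAS converges uniformly for all sparse data.*

*Proof.* See Appendix A.5. □

For sparse data with $\rho_0>\rho_\star$, omitting the backward sweeps therefore reduces the number of sweeps from $\Theta(N)$ to $O(1)$.

The proof shows that a failure of uniform convergence would produce a limit motion in which power appears and disappears without any decrease of the residual. Analyticity forces the residuals to sum to zero over each such episode. The vector $\mathbf w$ makes this impossible.

### 4.2. Closed curves

Assume that $\mathbf a(0)=\mathbf a(1)$. The equation

$$\mathbf z'(x)=-\langle\mathbf a'(x),\mathbf z(x)\rangle\,\mathbf a(x),\qquad\mathbf z(0)\perp\mathbf a(0), \tag{3}$$

keeps $\mathbf z(x)$ orthogonal to $\mathbf a(x)$ and of constant norm. The *holonomy* of the curve is the isometry $\mathbf U:\mathbf z(0)\mapsto\mathbf z(1)$ of $\mathbf a(0)^\perp\subset\mathcal H$.

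**Theorem 3.** *Assume that the curve is closed, that $\mathbf U$ is not the identity, and that the data are not sparse. There is an $\varepsilon>0$ such that, for every large $N$, some admissible initial map gives*

$$\Delta(\mathbf p^k)\ge\varepsilon\,e^{-2L^2k/N}$$

*after $k$ sweeps of cyclic DAMAS, for all $k$.*

*Proof.* See Appendix A.6. □

Theorems 2 and 3 give a characterization: *on a closed analytic curve with non-trivial holonomy, cyclic DAMAS converges uniformly if and only if the data are sparse.* Otherwise, by Proposition 1, the worst initial map needs order $N$ sweeps to reach any small fixed gap.

## 5. Spread orders

**Definition 2.** A family of ordered grids is *spread* if, for every $\eta>0$, there is an integer $B$ with the following property. For any $B$ consecutive nodes of a grid of the family and any $u\in\Omega$, one of these nodes satisfies $\|\mathbf a_j-\mathbf a(u)\|\le\eta$.

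**Theorem 4.** *On a spread family of grids, cyclic DAMAS and round-trip DAMAS converge uniformly, for every array and all data, in any dimension.*

*Proof.* See Appendix A.7. □

An example is the bit-reversal order, used in tomography in [8]. For $\Omega=[0,1]^d$ and $N=2^{dm}$, expand $j-1$ in base $2^d$, starting from the least significant digit. Read the $s$-th digit as a vector $\mathbf e_s\in\{0,1\}^d$, and set

$$u_j=\sum_{s=1}^m2^{-s}\mathbf e_s .$$

Any $2^{ds}$ consecutive indices take all values modulo $2^{ds}$, so the corresponding nodes meet every dyadic cube of side $2^{-s}$. The family is spread because $\mathbf a$ is uniformly continuous. These are the nodes of the usual uniform grid, so the change only requires one permutation of the unknowns.

## 6. Application to a uniform linear array

Consider $M\ge2$ microphones at half-wavelength spacing, scanning the whole far field. Up to fixed signs, $d_m(x)=e^{2\pi imx}$ for $x\in[0,1]$. In orthonormal coordinates indexed by the lags $|l|<M$,

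$$a_l(x)=\sqrt{\alpha_l}\,e^{2\pi ilx},\qquad\alpha_l=(M-|l|)/M^2 .$$

This curve is closed, and its holonomy is non-trivial. Indeed, $\sum_l\alpha_l/(l-\theta)$ has a zero $\theta\in(0,1)$, as it runs from $-\infty$ to $+\infty$ on this interval. The complex vector

$$z_l(x)=\sqrt{\alpha_l}\,e^{2\pi i(l-\theta)x}/(l-\theta)$$

is orthogonal to $\mathbf a(x)$, and its derivative is parallel to $\mathbf a(x)$. It therefore solves (3), and $e^{-2\pi i\theta}\ne1$ is an eigenvalue of $\mathbf U$.

The identity matrix equals $M\int_0^1\mathbf a\,dx$, so an exact covariance matrix that includes white noise is not sparse.

Theorem 3 uses a non-zero initial map. With diagonal removal, stalling also occurs from the zero map. In that case the lag $l=0$ is deleted, and the other $\alpha_l$ are rescaled to sum to 1.

**Proposition 4.** *For this array with diagonal removal, let $\mathbf c=\mathbf a(x_0)$ with $0<x_0<1/2$. There is a $\kappa>0$ such that, for large $N$, cyclic DAMAS started from zero has $\Delta\ge\kappa$ after each of its first $\lfloor\kappa N\rfloor$ sweeps.*

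*Proof.* See Appendix A.8. □

Table 1 summarizes the results for this array.

| Algorithm | Data | Initial map | Sweeps |
|---|---|---|---|
| Round-trip | any with $\rho_0>\rho_\star$ | zero | $\Theta(N)$ |
| Cyclic | at most $M-1$ sources, no noise | any admissible | $O(1)$ |
| Cyclic | sources and white noise, exact covariance | worst admissible | $\Theta(N)$ |
| Cyclic, diagonal removal | one source in $(0,1/2)$ | zero | $\Omega(N)$ |
| Either one, bit-reversal order | any | any admissible | $O(1)$ |

Table 1: Number of sweeps needed to reach a small fixed gap as $N\to\infty$.

## 7. Conclusion

The limit of DAMAS on a given grid solves the same problem for all sweep orders, but the orders behave very differently under refinement. In the natural order and from the zero map, a backward sweep cancels the forward sweep up to an error that vanishes with the grid step. One-way sweeps along an analytic curve converge uniformly for sparse data, because of the thresholding. A bit-reversal order converges uniformly without any assumption on the data or the dimension.

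The results are asymptotic in the grid step, and Theorems 2 and 4 give no rate. We have not determined whether one-way lexicographic sweeps converge uniformly on 2D and 3D grids, or on open curves with non-sparse data. The exact number of round trips in dimension $d\ge2$ also remains open.

## Appendix A. Proofs

Consider a sweep from $\mathbf p$ to $\mathbf q$, with the nodes numbered in the order of the sweep. Let $\mathbf r_0$ be the initial residual and $\mathbf r_j$ the residual after the update of node $j$. Set

$$\delta_j=q_j-p_j,\qquad\gamma_j=-\langle\mathbf a_j,\mathbf r_j\rangle,\qquad D_j=\|\mathbf r_{j-1}\|^2-\|\mathbf r_j\|^2,\qquad D=\sum_jD_j .$$

From (2) and $\mathbf r_j=\mathbf r_{j-1}-\delta_j\mathbf a_j$,

$$\gamma_j\ge0,\qquad q_j\gamma_j=0,\qquad D_j=\langle\mathbf a_j,\mathbf r_{j-1}\rangle^2-\gamma_j^2=\delta_j^2+2p_j\gamma_j . \tag{A.1}$$

For $j\ge2$, the inequality $\gamma_{j-1}\ge0$ gives

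$$\delta_j\le\max\big(0,\langle\mathbf a_j,\mathbf r_{j-1}\rangle\big)\le\|\mathbf a_j-\mathbf a_{j-1}\|\,\|\mathbf r_{j-1}\| . \tag{A.2}$$

### A.1. Proof of Proposition 1, and a consequence

Let $\mathbf p^\star$ be a solution on the grid. By convexity and (A.1),

$$\Delta(\mathbf q)\le\sum_j(p_j^\star-q_j)\langle\mathbf a_j,\mathbf r_N\rangle\le\sum_j(p^\star_j+q_j)\,|\langle\mathbf a_j,\mathbf r_N-\mathbf r_j\rangle| .$$

The matrix $\sum_jp_j^\star\mathbf a_j$ is the projection of $\mathbf c$ on a convex cone, so $\|\sum_j(p_j^\star+q_j)\mathbf a_j\|\le3$. With (1), this gives

$$\Delta(\mathbf q)\le3\sqrt M\,\max_j\|\mathbf r_N-\mathbf r_j\| . \tag{A.3}$$

Using instead $|\langle\mathbf a_j,\mathbf r_N-\mathbf r_j\rangle|\le\sum_lA_{jl}|\delta_l|$, we get $\Delta(\mathbf q)\le3\sum_l|\delta_l|\le3\sqrt{ND}$.

The successive gaps therefore satisfy $\Delta_k^2\le18N(\Delta_{k-1}-\Delta_k)$. As long as they are positive,

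$$\frac1{\Delta_k}-\frac1{\Delta_{k-1}}\ge\frac1{18N+\Delta_k}\ge\frac1{19N},$$

which proves the proposition.

**Lemma 1.** *If an algorithm does not converge uniformly, there is an $\varepsilon>0$ with the following property. For each integer $\nu$, there are $\nu$ consecutive sweeps, starting from an admissible map on a grid of size $N_\nu\to\infty$, during which $\Delta\ge\varepsilon$ and $\|\mathbf r\|^2$ decreases by at most $1/\nu$.*

*Proof.* Since $\Delta$ never increases, there is an $\varepsilon>0$ such that, for each $\nu$, some run has $\Delta>\varepsilon$ after $\nu^2$ sweeps. Proposition 1 forces $N_\nu\to\infty$. Split these sweeps into $\nu$ blocks of length $\nu$. The total decrease of $\|\mathbf r\|^2$ is at most 1, so one of the blocks is suitable. □

### A.2. Proofs of Theorem 1 and Corollary 1

Let a forward sweep map $\mathbf p$ to $\mathbf q$, and the following backward sweep map $\mathbf q$ to $\mathbf p'$. The residual just before the forward update of node $j$, and the residual just after its backward update, are

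$$\mathbf r_{j-1}=\mathbf c-\sum_{l<j}q_l\mathbf a_l-\sum_{l\ge j}p_l\mathbf a_l,\qquad\mathbf s_j=\mathbf c-\sum_{l<j}q_l\mathbf a_l-\sum_{l\ge j}p'_l\mathbf a_l .$$

The intermediate map $\mathbf q$ cancels in their difference. If $p'_j>0$, then $\langle\mathbf a_j,\mathbf s_j\rangle=0$, and so

$$\sum_{l\ge j}A_{jl}(p'_l-p_l)=\langle\mathbf a_j,\mathbf r_{j-1}\rangle . \tag{A.4}$$

*Case (a).* Set $W_j=\sum_{l\ge j}(p_l'-p_l)$, $W_{N+1}=0$, and $h_l=\|\mathbf a_l-\mathbf a_{l-1}\|$. By summation by parts, the left-hand side of (A.4) equals

$$W_j+\sum_{l>j}(A_{jl}-A_{j,l-1})W_l .$$

We have $|A_{jl}-A_{j,l-1}|\le h_l$. For $j\ge2$, the right-hand side of (A.4) is at most $h$ by (A.2). Hence, if $j\ge2$ and $p'_j>0$,

$$W_j\le h+\sum_{l>j}h_l|W_l| . \tag{A.5}$$

If $p_j'=0$, then $W_j\le W_{j+1}$. By downward induction, (A.5) holds for all $j\ge2$.

Let $W_j^i$ be the value of $W_j$ in the $i$-th round trip, and set $V_j=\sum_{i\le k}\max(0,W_j^i)$. The initial map is zero, so

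$$\sum_{i\le k}W_j^i=\sum_{l\ge j}p_l^k\ge0 .$$

It follows that $\sum_{i\le k}|W_j^i|\le2V_j$. Summing (A.5) over the round trips yields

$$V_j\le Y_j:=kh+2\sum_{l>j}h_lV_l .$$

Now $Y_N=kh$ and $Y_{j-1}\le(1+2h_j)Y_j$. Therefore $S_k\le V_2\le khe^{2\Lambda}$.

*Case (b).* For $j\ge2$, choose $i<j$ as in the statement. Since $\gamma_i\ge0$ and $A_{jl}\ge0$,

$$\langle\mathbf a_j,\mathbf r_{j-1}\rangle=\langle\mathbf a_j,\mathbf r_i\rangle-\sum_{i<l<j}A_{jl}(q_l-p_l)\le h+\sum_{1<l<j}A_{jl}p_l .$$

If $p'_j>0$, equation (A.4) then gives

$$\sum_{l\ge j}A_{jl}p'_l\le h+\sum_{l\ge2}A_{jl}p_l .$$

Multiply by $p_j'$ and sum over $j\ge2$. With $\mathbf P=\sum_{j\ge2}p_j\mathbf a_j$ and $\mathbf P'=\sum_{j\ge2}p'_j\mathbf a_j$, inequality (1) gives

$$\tfrac12\|\mathbf P'\|^2\le\sqrt M\,h\,\|\mathbf P'\|+\|\mathbf P'\|\,\|\mathbf P\| .$$

Thus $\|\mathbf P'\|\le2\|\mathbf P\|+2\sqrt Mh$. After $k$ round trips, $\|\mathbf P\|\le2^{k+1}\sqrt Mh$, and (1) concludes the proof.

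*Corollary 1.* After $k$ round trips, the residual has norm at least $\operatorname{dist}(\mathbf c,\mathbf R_+\mathbf a_1)-S_k$. Under refinement, this distance tends to $\rho_0$, and the optimal residual norm on the grid tends to $\rho_\star$. On fine grids, $\Delta\le\varepsilon$ therefore requires $S_k$ to exceed a positive constant.

For $d=1$, apply (a) with $h=O(1/N)$ and $\Lambda=O(1)$. Proposition 1 gives the matching upper bound. For a lexicographic grid, apply (b) with $h=O(1/n)$.

### A.3. Proof of Proposition 2

Let $\bar{\mathbf r}$ be the residual after the first update, and $\rho=\|\bar{\mathbf r}\|$. Since $\partial_t\mathbf a(0)\perp\mathbf a(0)$,

$$\bar{\mathbf r}=\ell\sum_t\xi_t\partial_t\mathbf a(0)+O(\ell^2).$$

There is therefore an $\eta\in(0,1/2]$ such that, for all small $\ell$, all $u\in\Omega$, and all $\mathbf r$ with $\|\mathbf r-\bar{\mathbf r}\|\le\eta\rho$,

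$$\langle\partial_1\mathbf a(u),\mathbf r\rangle>\dots>\langle\partial_d\mathbf a(u),\mathbf r\rangle>0 . \tag{A.6}$$

First run the algorithm only on the nodes with indices of the form $(n,\dots,n,i_t,0,\dots,0)$. They form a path along $d$ edges of the cube, with $h=O(\ell/n)$ and $\Lambda=O(\ell)$. After the first update, all residuals have norm at most $\rho$. The proof of Theorem 1(a) then gives $S_k\le\rho\zeta$ for $k\le n$, where $\zeta=nhe^{2\Lambda}=O(\ell)$.

By (A.2), a forward sweep adds at most $\rho\Lambda$ to the power outside the first node. This power is thus at most $\rho(2\zeta+\Lambda)$ at every intermediate step. The first node is updated only between round trips, so its power stays within $\rho\zeta$ of its value after the first update. For small $\ell$, all residuals of the first $n$ round trips, from the first update on, satisfy

$$\|\mathbf r-\bar{\mathbf r}\|\le\rho(3\zeta+\Lambda)\le\eta\rho .$$

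We now show, by induction on the updates, that the run on the full grid is the same. Let $u$ be a node outside the path, and let $i_t$ be its last non-zero index. Then $i_s<n$ for some $s<t$. When $u$ is reached, the last node $u'$ visited on the path has indices

- $(n,\dots,n,i_t-1,0,\dots,0)$ in a forward sweep;
- $(n,\dots,n,i_t,0,\dots,0)$ in a backward sweep.

In both cases, integrating (A.6) along the segment from $u'$ to $u$ gives $\langle\mathbf a(u),\mathbf r\rangle<\langle\mathbf a(u'),\mathbf r\rangle\le0$. The power at $u$ remains zero. Consequently $\|\mathbf r\|\ge(1-\eta)\rho\ge\rho/2$.

### A.4. Proof of Proposition 3

If $\mathbf c\in\operatorname{int}K$, then $\mathbf c-t\int_0^1\mathbf a\,dx\in K$ for small $t>0$. Some solution then has infinite support.

If $\mathbf c\notin K$, let $\mathbf w$ be the difference between $\mathbf c$ and its projection on $K$. If $\mathbf c\in\partial K$, let $\mathbf w\ne0$ be an outer normal to $K$ at $\mathbf c$. In both cases $f\ge0$, $\langle\mathbf w,\mathbf c\rangle\ge0$, and every solution satisfies $\int f\,d\mu=0$. The function $f$ is analytic, and is not identically zero because the $\mathbf a(x)$ span $\mathcal H$. It has finitely many zeros, and they contain the support of every solution.

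### A.5. Proof of Theorem 2

Assume that convergence is not uniform, and take the runs given by Lemma 1.

*Step 1: a bound on the increments.* Consider one sweep and indices $1\le i\le i'\le N$, and set $t=L(i'-i)/N$. We claim that

$$\sum_{i<j\le i'}|\delta_j|\le4t+\sqrt D,\qquad|\delta_1|\le\sqrt D . \tag{A.7}$$

The second bound follows from (A.1). For the first, let $\beta_j=\langle\mathbf a_j-\mathbf a_{j-1},\mathbf r_{j-1}\rangle$. Then $|\beta_j|\le L/N$ and

$$\delta_j=\gamma_j-\gamma_{j-1}+\beta_j,\qquad D_j=(\gamma_{j-1}-\beta_j)^2-\gamma_j^2 .$$

Since $|\delta_j|=2\max(0,\delta_j)-\delta_j$, inequality (A.2) bounds the sum in (A.7) by $3t+\gamma_i-\gamma_{i'}$.

Set $y_j=(\gamma_j^2+\sum_{i<l\le j}D_l)^{1/2}$. Then

$$y_j^2=(\gamma_{j-1}-\beta_j)^2+\sum_{i<l<j}D_l ,$$

so $y_j\ge y_{j-1}-L/N$ by the triangle inequality in the plane. Hence $\gamma_{i'}+\sqrt D\ge y_{i'}\ge\gamma_i-t$, which proves (A.7).

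*Step 2: the limit motion.* View the map after $k$ sweeps of the $\nu$-th run as a measure on $[0,1]$. Its mass is at most $2\sqrt M$. Along a diagonal subsequence, these measures converge weakly to a measure $\mu^k$ for each $k\ge0$.

For each fixed sweep, $D\to0$. By (A.7), for $k\ge1$,

$$\mu^k-\mu^{k-1}=\lambda^k(x)\,dx,\qquad|\lambda^k|\le4L .$$

Also by (A.7), the residuals $\mathbf r_{\lfloor Nx\rfloor}$ of the $k$-th sweep converge uniformly in $x$ to

$$\mathbf r^k(x)=\mathbf c-\int_{[0,x]}\mathbf a\,d\mu^k-\int_{(x,1]}\mathbf a\,d\mu^{k-1} . \tag{A.8}$$

This function is Lipschitz, with derivative $-\lambda^k\mathbf a$ almost everywhere.

Let $\gamma^k(x)=-\langle\mathbf a(x),\mathbf r^k(x)\rangle\ge0$. By (A.1), $\sum_jq_j\gamma_j=0$ and $2\sum_jp_j\gamma_j\le D$. In the limit,

$$\int\gamma^k\,d\mu^k=\int\gamma^k\,d\mu^{k-1}=0 . \tag{A.9}$$

Finally, (A.3) gives

$$\int_0^1|\lambda^k|\,dx\ge\frac{\varepsilon}{3\sqrt M}\qquad\text{for all }k\ge1 . \tag{A.10}$$

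Let $m^k$ be the density of the absolutely continuous part of $\mu^k$. Then $\lambda^k=m^k-m^{k-1}$ almost everywhere. By (A.9), $\gamma^k=0$ almost everywhere on the set where $m^k>0$ or $m^{k-1}>0$.

*Step 3: power cannot appear and then disappear.* For $k_1\ge0$ and $k_2\ge k_1+2$, define

$$F=\{x:\ m^{k_1}(x)=m^{k_2}(x)=0,\ \ m^k(x)>0\text{ for }k_1<k<k_2\},\qquad\mathbf R=\sum_{k=k_1+1}^{k_2}\mathbf r^k .$$

We show that $F$ has measure zero. Almost everywhere on $F$, we have $\gamma^k=0$ for $k_1<k\le k_2$, and therefore

$$\langle\mathbf a,\mathbf R\rangle=0,\qquad\mathbf R'=(m^{k_1}-m^{k_2})\,\mathbf a=0 .$$

The derivative of a Lipschitz function vanishes almost everywhere on its zero set. By induction, $\langle\mathbf a^{(i)}(x),\mathbf R(x)\rangle=0$ for all $i\ge0$ and almost every $x\in F$. For such an $x$, analyticity implies that $\mathbf R(x)$ is orthogonal to the whole curve. Since $\mathbf R(x)\in\mathcal H$, we obtain $\mathbf R(x)=0$.

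Now take $\mathbf w$ and $f$ from Proposition 3. By (A.8),

$$\langle\mathbf w,\mathbf r^k(x)\rangle\ge\int_{[0,x]}f\,d\mu^k+\int_{(x,1]}f\,d\mu^{k-1}\ge0 . \tag{A.11}$$

Keeping only the terms $k=k_1+1$ and $k=k_1+2$ gives, for every $x$,

$$\langle\mathbf w,\mathbf R(x)\rangle\ge\int f\,d\mu^{k_1+1}\ge\int_Ff\,m^{k_1+1}\,dy .$$

If $F$ had positive measure, the last integral would be positive, contradicting $\mathbf R=0$ almost everywhere on $F$.

It follows that, for almost every $x$, the sequence $m^k(x)$ has no positive term between two zero terms. It is either eventually zero or eventually positive.

*Step 4: conclusion.* If the sequence is eventually zero for almost every $x$, then $\lambda^k\to0$ almost everywhere. By dominated convergence, this contradicts (A.10).

Otherwise there are a set $G$ of positive measure and a $k_0$ such that $\gamma^k=0$ on $G$ for all $k\ge k_0$. Consider the averages $\bar{\mathbf r}_n=\frac1n\sum_{k=1}^n\mathbf r^k$. They are bounded, and

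$$\bar{\mathbf r}_n(x)-\bar{\mathbf r}_n(1)=\frac1n\int_{(x,1]}\mathbf a\,d(\mu^n-\mu^0)\longrightarrow0 .$$

Every limit point of $\bar{\mathbf r}_n(1)$ is thus orthogonal to $\mathbf a(x)$ for all $x\in G$, and is zero by analyticity. Hence $\bar{\mathbf r}_n(1)\to0$. By (A.11) at $x=1$,

$$\frac1n\sum_{k=1}^n\int f\,d\mu^k\longrightarrow0 .$$

For every $\tau>0$, the bounds $|\lambda^k|\le4L$ and $|\lambda^k|\le m^k+m^{k-1}$ give

$$\int_0^1|\lambda^k|\,dx\le4L\,\big|\{f<\tau\}\big|+\frac1\tau\int f\,d(\mu^k+\mu^{k-1}) .$$

Average over $k\le n$, let $n\to\infty$, and then let $\tau\to0$. Since $f>0$ almost everywhere, the right-hand side tends to zero. This again contradicts (A.10), and the theorem is proved.

### A.6. Proof of Theorem 3

By Proposition 3, $K$ contains the closed ball of center $\mathbf c$ and radius $3t$, for some $t\in(0,1]$. Let $K_N$ be the cone generated by $\mathbf a_1,\dots,\mathbf a_N$. Moving mass to the nearest node shows that every point of this ball is within $O(1/N)$ of $K_N$.

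For large $N$, $K_N$ contains the ball of radius $2t$. Otherwise, moving a missing point by $t$ in a separating direction would give a point of the larger ball at distance at least $t$ from $K_N$. In particular, the optimal residual on the grid is zero.

Let $\Pi_j$ be the orthogonal projection on $\mathbf a_j^\perp$, let $\mathbf a_0=\mathbf a_N$, and let $\mathbf U_N=\Pi_N\cdots\Pi_1$, acting on $\mathbf a_0^\perp$. For $\mathbf z\perp\mathbf a_{j-1}$,

$$\Pi_j\mathbf z=\mathbf z-\langle\mathbf a_j-\mathbf a_{j-1},\mathbf z\rangle\,\mathbf a_j,\qquad\|\Pi_j\mathbf z\|^2\ge(1-L^2/N^2)\|\mathbf z\|^2 . \tag{A.12}$$

The first formula is an Euler scheme for (3), so $\mathbf U_N\to\mathbf U$.

Fix $\mathbf v\perp\mathbf a_0$ with $\mathbf U\mathbf v\ne\mathbf v$ and $\|\mathbf v\|\le t/(2+2L)$, and set $\mathbf z_N=\mathbf v-\mathbf U_N\mathbf v$. Then $\|\mathbf z_N\|\le t$, so

$$\mathbf c-\mathbf z_N-\frac tN\sum_j\mathbf a_j\in K_N .$$

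There is therefore an admissible map $\mathbf p^0$ with residual $\mathbf z_N$ and with $p_j^0\ge t/N$ for all $j$.

Run the iteration from $\mathbf p^0$ without thresholding. The residual after $k$ sweeps is $\mathbf U_N^k\mathbf z_N$. The increments at node $j$ form a telescoping sum:

$$p_j^k-p_j^0=\big\langle\mathbf a_j-\mathbf a_{j-1},\ \Pi_{j-1}\cdots\Pi_1(\mathbf v-\mathbf U_N^k\mathbf v)\big\rangle .$$

This is at most $2L\|\mathbf v\|/N\le t/N$ in absolute value. No power ever becomes negative, so these are the DAMAS iterates. By (A.12), for large $N$,

$$\Delta(\mathbf p^k)\ge\tfrac12(1-L^2/N^2)^{Nk}\|\mathbf z_N\|^2\ge\tfrac12e^{-2L^2k/N}\|\mathbf z_N\|^2 .$$

Since $\|\mathbf z_N\|\to\|\mathbf v-\mathbf U\mathbf v\|>0$, the theorem follows.

### A.7. Proof of Theorem 4

Assume that convergence is not uniform. Lemma 1 and (A.3) give a sequence of sweeps with $N\to\infty$, $D\to0$, and

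$$\max_j\|\mathbf r_N-\mathbf r_j\|\ge\varepsilon/(3\sqrt M) . \tag{A.13}$$

Definition 2 is unchanged by reversing the order, so these sweeps may be forward or backward.

Fix $\eta$ and the corresponding $B$. For $N\ge B$, any $u\in\Omega$ and any $j$, there is a node $i$ with $|i-j|\le B$ and $\|\mathbf a_i-\mathbf a(u)\|\le\eta$. By (A.1), $\|\mathbf r_j-\mathbf r_i\|\le\sqrt{BD}$, and therefore

$$\langle\mathbf a(u),\mathbf r_j\rangle\le\eta+\sqrt{BD} . \tag{A.14}$$

The polygonal line $\mathbf r_0,\dots,\mathbf r_N$ has length $\sum_j|\delta_j|\le T:=4\sqrt M$. Parametrize it by arc length and extend it by a constant, to obtain a 1-Lipschitz path $\mathbf y_\nu$ on $[0,T]$. A subsequence converges uniformly to a path $\mathbf y$, and $\mathbf y_\nu'\to\mathbf y'$ weakly in $L^2$. Since $\eta$ is arbitrary, (A.14) gives

$$\langle\mathbf a(u),\mathbf y(s)\rangle\le0\qquad\text{for all }u\text{ and }s . \tag{A.15}$$

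Each update moves toward the minimum of a convex function, so $\|\mathbf y_\nu\|$ is non-increasing. Hence

$$\int_0^T|\langle\mathbf y_\nu',\mathbf y_\nu\rangle|\,ds=D/2\longrightarrow0 .$$

Along a further subsequence, $\langle\mathbf y_\nu'(s),\mathbf y_\nu(s)\rangle\to0$ for almost every $s$.

Fix such an $s\in(0,T)$ at which $\mathbf y$ is differentiable. Every non-zero limit point of $\mathbf y_\nu'(s)$ has the form $\pm\mathbf a(u)$, with $\langle\mathbf a(u),\mathbf y(s)\rangle=0$. By (A.15), the function $\langle\mathbf a(u),\mathbf y(\cdot)\rangle$ then has a maximum at $s$, so $\langle\mathbf a(u),\mathbf y'(s)\rangle=0$.

Consequently $\langle\mathbf y_\nu',\mathbf y'\rangle\to0$ almost everywhere. Weak and dominated convergence give $\int_0^T\|\mathbf y'\|^2\,ds=0$. The path $\mathbf y$ is constant, which contradicts (A.13).

### A.8. Proof of Proposition 4

Relations (A.1) and (A.2) only use $\|\mathbf a_j\|=1$, so they remain valid with diagonal removal. Take $N\ge2M$. The $\mathbf a_j$ span $\mathcal H$ and sum to zero, so the optimal residual is zero.

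Define $\mathbf z_j\in\mathcal H$, periodic in $j$, by its coordinates

$$(\mathbf z_j)_l=-\frac{a_l(j/N)}{N(1-e^{-2\pi il/N})},\qquad0<|l|<M .$$

Then $\mathbf z_j=\mathbf z_{j-1}-\mathbf a_j/N$. The norm $\|\mathbf z_j\|$ is at most 1 and does not depend on $j$, which implies $\langle\mathbf a_j,\mathbf z_{j-1}\rangle=1/(2N)$. At each update,

$$\langle\mathbf z_j,\mathbf r_j\rangle-\langle\mathbf z_{j-1},\mathbf r_{j-1}\rangle=\frac{\gamma_j}N-\frac{\delta_j}{2N}\ge-\frac{\delta_j}{2N} .$$

The very first increment is at most 1. As the curve is closed, (A.2) bounds all the others by $L/N$. After $k$ sweeps,

$$\|\mathbf r\|\ge\langle\mathbf z_0,\mathbf r\rangle\ge\langle\mathbf z_0,\mathbf c\rangle-\frac{1+kL}{2N} .$$

Finally,

$$\lim_{N\to\infty}\langle\mathbf z_0,\mathbf c\rangle=\sum_{l=1}^{M-1}\alpha_l\frac{\sin2\pi lx_0}{\pi l}=\frac1{\pi M(M-1)}\sum_{m=1}^{M-1}\sum_{l=1}^m\frac{\sin2\pi lx_0}l .$$

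This limit is positive by the Fejér-Jackson inequality [15], which states that $\sum_{l=1}^m\sin(lt)/l>0$ for all $m\ge1$ and $0<t<\pi$. The proposition follows by choosing $\kappa$ small enough.
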